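\documentclass[10pt,letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}

\title{Achievable feedback performance in sparse undirected networks with heterogeneous nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal linear quadratic cost of an undirected network is known to grow at least exponentially in the number of strongly unstable modes per actuator. We prove a converse. Consider any connected undirected network with $n$ nodes, bounded degree, bounded weights, edge weights bounded away from zero, and independent random self-weights with bounded densities. With high probability, an explicit algorithm selects at most $m$ actuated nodes for which the worst-case cost is at most $(2n/m)^{O(n_u/m+r)}$. Here $n_u$ is the number of unstable modes and $r=O(n/m)$ is a covering radius of the graph. In particular, any fixed fraction of the nodes suffices to regulate every such network, expanders included, at a cost independent of its size. The same holds for the energy and time of arbitrary state transfers. Examples show that neither term in the exponent can be dropped and that the base cannot be replaced by a constant.
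\end{abstract}

\section{Introduction}
Large networks are regulated through a small fraction of their nodes. A designer with a given number of actuators needs to know which levels of performance are ruled out, and also which can be attained. Much more is known about the first question than about the second.

Rank conditions give an optimistic picture \cite{liu,cowan}. If the self-weights of a connected undirected network are generic, then any single node controls it \cite[Prop.~3.6]{jaming}. Quantitative metrics give a pessimistic one. With $n$ nodes and $m$ actuators, the energy of a state transfer can be exponential in $n/m$ \cite{pzb,yan,olshevsky}, and it is also large when some nodes lie far from every actuator \cite{duan}; see \cite{ballotta} for a recent survey. For feedback control, Summers and Ruths \cite{sr} proved a lower bound that is exponential in the number of strongly unstable modes per actuator. They concluded that bounded cost requires a number of actuators proportional to the number of such modes.

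It is natural to ask whether these limits can be approached. Pasqualetti, Zampieri and Bullo \cite{pzb} obtained size-independent energy bounds for certain networks by partitioning them and actuating all boundary nodes. On an expander, this uses a fraction of the nodes that cannot be made small. Nor is it enough to place an actuator near every node, because eigenvectors of a graph can vanish on large sets. M\"unch et al.\ \cite{munch} show that this prevents null controllability, and note that the available uncertainty principles on graphs cover only the bottom of the Laplacian spectrum. We know of no earlier result giving bounded cost from an arbitrarily small fraction of the nodes on all bounded-degree topologies.

This paper proves such a result for connected undirected networks of bounded degree. The edge weights are arbitrary, apart from upper and lower bounds on their magnitudes. The self-weights are bounded, independent and random, in the spirit of smoothed analysis \cite{st}. Our main result (Theorem~\ref{thm:main}) is that, with high probability, at most $m$ actuated nodes achieve the cost
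\[
\Big(\frac{2an}{\sigma m}\Big)^{C(n_u/m+r)}.
\]
Here $a$ bounds the norm of the dynamics, $\sigma$ bounds the edge weights and the amount of randomness from below, and $C$ depends only on the degree. The integer $n_u$ counts unstable modes, and $r$ is a covering radius, which is $O(n/m)$ on every connected graph and $O(\log(2n/m))$ on expanders. Thus the cost can be large only if there are many unstable modes per actuator or long distances to the actuators. When a fixed fraction of the modes is strongly unstable, this determines the logarithm of the optimal cost up to a logarithmic factor. We also show that the bound has the correct order in the worst case.

The proof has two main ingredients. The first is a quantitative relative of the cyclicity theorems for random Schr\"odinger operators \cite{simon,jl}, from which we borrow rank-one perturbation and spectral averaging. The second is a structural property of greedy log-determinant selection, a method studied in \cite{scl,tzoumas}. When it stops, every poorly controlled direction satisfies a short recurrence at every node.

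Section II describes the model. Section III gives the selection algorithm and proves the upper bound. Section IV contains matching examples, and Section V lists open questions.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean or spectral, and $e_j$ is a coordinate vector. The submatrix of $X$ with rows $Y$ and columns $Y'$ is $X_{Y,Y'}$. The compression of a symmetric matrix $W$ to a subspace $\mathcal U$ is $W|_{\mathcal U}$. For sets, $|\cdot|$ denotes cardinality or Lebesgue measure. We write $G(z)=(zI-A)^{-1}$, and $\mathsf T_t$ is the Chebyshev polynomial of degree $t$.

\section{Preliminaries}
\subsection{Optimal feedback control}
For a set $S$ of actuated nodes, let $B_S$ have columns $e_j$, $j\in S$. The dynamics and the worst-case optimal cost are
\[
x_{t+1}=Ax_t+B_Su_t,
\]
\[
J(S)=\sup_{\|x_0\|=1}\ \inf_u\ \sum_{t\ge0}\big(\|x_t\|^2+\|u_t\|^2\big).
\]
If $(A,B_S)$ is stabilizable, then $J(S)=\lambda_{max}(P)$, where $P$ solves the algebraic Riccati equation with identity cost matrices. Otherwise $J(S)=\infty$. An upper bound on $J(S)$ carries over to other state and input cost matrices after multiplication by the larger of their norms.

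Throughout, $A$ is symmetric. The $N$-step controllability Gramian is
\[
W_{S,N}=\sum_{t=0}^{N-1}A^tB_SB_S^\top A^t .
\]
If $\bar n\ge1$ eigenvalues of $A$ have modulus at least $\eta>1$, then \cite[Thm.~1]{sr} states that
\begin{equation}\label{eq:sr}
J(S)\ge(1-\eta^{-2})\,\eta^{2(\bar n/|S|-1)}.
\end{equation}
We call these modes strongly unstable when $\eta$ is fixed.

\subsection{Network model}
Fix $d\ge2$ and $0<\sigma\le1\le a$.

\begin{assumption}\label{as}
The graph $\mathcal G$ is undirected and connected, with $n$ nodes and degrees at most $d$. The matrix $A$ is real symmetric, and $\|A\|\le a$ almost surely. Its off-diagonal entries are deterministic, vanish off the edges, and have modulus at least $\sigma$ on the edges. Its diagonal entries are independent, with densities bounded by $1/\sigma$.
\end{assumption}

For example, one may start from arbitrary nominal self-weights and perturb each uniformly in an interval of length $\sigma$.

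Fix a budget $1\le m\le n$, and put
\[
L=\frac{2an}{\sigma m}.
\]
Let $n_u$ be the number of eigenvalues of $A$ of modulus greater than one. Let $r\ge1$ be the least integer such that some set of $\lceil m/4\rceil$ nodes is at distance less than $r$ from every node.

A maximal family of nodes at mutual distances greater than $2t$ is within distance $2t$ of every node, and its balls of radius $t$ are disjoint. Taking $t=\lfloor4n/m\rfloor$ gives $r\le9n/m$. On expanders, where balls grow exponentially, the same argument gives $r=O(\log(2n/m))$.

\section{Upper bounds on optimal feedback cost}
We choose the actuators in three stages. The first uses only the graph and reaches almost all directions over a long horizon. The second shortens the horizon. The third covers the remaining directions.

Let $\Lambda=\lceil C_0L\rceil$. All constants in this section, including $C_0$ and those implied by $O(\cdot)$, depend only on $d$. We choose $C_0$ last, so large that each of the finitely many quantities of size $O(n/m)$ met below is at most $\Lambda$. This applies in particular to constants and to constant multiples of $r$.

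In Sections III-A and III-B we replace $A$ by $A/(2a)$. Then $\|A\|\le1/2$, the edge weights have modulus at least $1/\Lambda$, and the diagonal densities are at most $\Lambda$. We use the scales
\[
\eta_1=\Lambda^{-12},\quad\eta_2=\Lambda^{-14},\quad\eta_3=\Lambda^{-20},\quad D=\Lambda^{22}.
\]

\subsection{Long-horizon bound for a covering set}
\textbf{Stage 1.} Choose $\lceil m/4\rceil$ nodes by the farthest-point rule, whose covering radius is at most twice the optimum \cite{gonzalez}. Form a shortest-path forest rooted at these nodes. While some node has at least $4n/m$ remaining descendants, counting itself, select a deepest such node and remove its subtree. Let $S_0$ consist of the initial and the selected nodes.

We have $|S_0|\le\lceil m/4\rceil+\lfloor m/4\rfloor$. The removed and remaining trees partition the nodes into pieces of size at most $1+4dn/m$, each rooted in $S_0$. Let $s(j)$ be the root of the piece containing $j$, and let $\gamma_j$ be the forest path from $s(j)$ to $j$. It has at most $2r$ nodes. It is a shortest path in $\mathcal G$, and hence an induced path.

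Say that $i$ and $j$ \emph{conflict} if $\gamma_i$ and $\gamma_j$ intersect or are joined by an edge. Each node conflicts with at most
\begin{equation}\label{eq:conf}
2r(d+1)(1+4dn/m)\le\Lambda^2
\end{equation}
nodes, itself included.

We need two classical facts.

\begin{lemma}[Spectral averaging \cite{sw}]\label{lem:avg}
For symmetric $X$ and Borel $f\ge0$,
\[
\int_{\mathbf R}e_j^\top f(X+te_je_j^\top)e_j\,dt=\int_{\mathbf R}f(x)\,dx .
\]
\end{lemma}

Summing over $j$ gives Wegner's estimate \cite{wegner}: the expected number of eigenvalues of $A$ in a Borel set $K$ is at most $n\Lambda|K|$.

\begin{lemma}[Jackson's theorem, {\cite[Ch.~4]{cheney}}]\label{lem:jack}
If $g\in C^k[-1,1]$ is complex valued and $D\ge2k$, then some polynomial of degree at most $D$ approximates $g$ uniformly within $2(\pi/D)^k\max|g^{(k)}|$.
\end{lemma}

Our first lemma says that nonconflicting nodes can be influenced independently from $S_0$. It uses fractional moments, as in \cite{am}.

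\begin{lemma}\label{lem:det}
Let $Y$ consist of $k$ pairwise nonconflicting nodes, and let $|z|\le1$ and $\operatorname{Im}z=\eta_2$. With $c_1=16d+2$,
\[
\E\,|\det G(z)_{Y,s(Y)}|^{-1/2}\le\Lambda^{c_1rk}.
\]
\end{lemma}
\begin{proof}
For a node set $U$ containing the paths $\gamma_j$, $j\in Y$, put $G^U=(zI-A_{U,U})^{-1}$ and $\Delta_U=\det G^U_{Y,s(Y)}$. Let $v\in U$ lie on none of the paths, and write $U'=U\setminus\{v\}$ and $b=A_{U',v}$. The Schur complement formula gives
\[
G^U_{U',U'}=G^{U'}+G^U_{vv}\,G^{U'}bb^\top G^{U'},
\]
\[
1/G^U_{vv}=z-A_{vv}-b^\top G^{U'}b .
\]
The update has rank one. So when $\Delta_{U'}\ne0$,
\[
\Delta_U=\Delta_{U'}\,G^U_{vv}\,(\zeta-A_{vv}),
\]
where neither $\zeta$ nor $\Delta_{U'}$ depends on $A_{vv}$. The spectral theorem gives $|G^U_{vv}|\ge|\operatorname{Im}G^U_{vv}|\ge\eta_2/4$. By the density bound, the mean of $|\zeta-A_{vv}|^{-1/2}$ over $A_{vv}$ is at most $3\sqrt\Lambda$. Therefore
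\[
\E|\Delta_U|^{-1/2}\le\Lambda^8\,\E|\Delta_{U'}|^{-1/2}.
\]

Starting from the whole graph, delete the at most $2drk$ outside neighbors of the paths one at a time. Each path is then a connected component, so $G^U_{Y,s(Y)}$ is diagonal. Its entry for $j$ is the product of the edge weights of $\gamma_j$ divided by $\det(zI-A_{\gamma_j,\gamma_j})$. This has modulus at least $(2\Lambda)^{-2r}\ge\Lambda^{-4r}$, and the claim follows.
\end{proof}

Partition $[-1/2,1/2]$ into $1/\eta_2$ intervals of length $\eta_2$, called \emph{windows}. For a window $\Omega$ with center $x$, let $z_\Omega=x+\mathrm i\eta_2$, and let $\mathcal D_\Omega$ be the closed disc of radius $\eta_1$ about $z_\Omega$. Let $\mathcal X_\Omega$ be the space of vectors $u\in\mathbf C^n$ that are supported on $S_0$ and orthogonal to every eigenvector of $A$ whose eigenvalue is within $3\eta_1$ of $x$. For such $u$, the function $G(z)u$ extends analytically to a neighborhood of $\mathcal D_\Omega$, and its norm on $\mathcal D_\Omega$ is at most $\|u\|/\eta_1$.

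Put $c_2=4c_1+73$ and $\tau=\Lambda^{-c_2r}$. Call node $j$ \emph{responsive} in $\Omega$ if some unit vector $u\in\mathcal X_\Omega$ satisfies $|e_j^\top G(z_\Omega)u|\ge\tau$.

\begin{lemma}\label{lem:resp}
In each window, the expected number of unresponsive nodes is at most $3n\Lambda^{-4}$.
\end{lemma}
\begin{proof}
Let $k=\lceil n\Lambda^{-6}\rceil$, and let $\ell$ count the eigenvalues within $3\eta_1$ of the center. Wegner's estimate gives $\E\ell\le6n\Lambda^{-11}$. Thus $\ell\le k/2$ except with probability at most $\Lambda^{-4}$.

There are at most $(en/k)^k\le\Lambda^{7k}$ sets of $k$ nodes. By Lemma~\ref{lem:det} and Markov's inequality, except with probability at most $\Lambda^{-4}$, every pairwise nonconflicting $k$-set $Y$ satisfies
\begin{equation}\label{eq:detlow}
|\det G(z_\Omega)_{Y,s(Y)}|\ge\Lambda^{-2(c_1+11)rk}.
\end{equation}

Assume both events, and suppose that such a $Y$ consists of unresponsive nodes. Let $Q$ be the orthogonal projector onto $\mathcal X_\Omega$. It differs from $B_{S_0}B_{S_0}^\top$ by a matrix of rank at most $\ell$. The rows of $G(z_\Omega)Q$ indexed by $Y$ have norm less than $\tau$. So the matrix in \eqref{eq:detlow} is within Frobenius distance $\sqrt k\,\tau$ of a matrix of rank at most $\ell$.

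The squares of its $k-\ell$ smallest singular values therefore sum to at most $k\tau^2$. The other singular values are at most $1/\eta_2$. By the arithmetic-geometric mean inequality, the determinant has modulus at most $\Lambda^{14k}(2\tau)^{k/2}$, contradicting \eqref{eq:detlow}.

By \eqref{eq:conf}, at most $\Lambda^2(k-1)\le n\Lambda^{-4}$ nodes are then unresponsive. The two exceptional events contribute at most $2n\Lambda^{-4}$ to the expectation.
\end{proof}

Next we invert the response of a responsive node on most of a window. Set
\[
k_0=c_2r+12,\qquad R=12k_0+21=O(r).
\]
Let $\beta$ be the convolution of $R+1$ uniform probability densities on $[-\eta_3/(R+1),\eta_3/(R+1)]$.

\begin{lemma}\label{lem:inv}
Let $h$ be analytic near $\mathcal D_\Omega$, with $|h|\le1/\eta_1$ on $\mathcal D_\Omega$ and $|h(z_\Omega)|\ge\tau$. There is a set $K\subset\Omega$ with $|\Omega\setminus K|\le\Lambda^{-5}\eta_2$ such that the following holds for $\chi=\mathbf 1_K*\beta$. The function $g=\chi/h$, extended by zero, satisfies $|g|\le\Lambda^{12k_0}$. On $[-1,1]$ it is within $\Lambda^{-20}$ of a polynomial $\tilde g$ of degree at most $D$.
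\end{lemma}
\begin{proof}
The function $\phi(\zeta)=\eta_1h(z_\Omega+\eta_1\zeta)$ is bounded by one on the unit disc, and $|\phi(0)|\ge\Lambda^{-k_0}$. By Jensen's formula it has at most $k_0$ zeros in $|\zeta|\le1/\Lambda$. Divide $\phi$ by the Blaschke factors of these zeros to obtain $\phi_1$. Then $-\log|\phi_1|$ is nonnegative and harmonic in $|\zeta|<1/\Lambda$, and is at most $k_0\log\Lambda$ at the origin. Harnack's inequality gives $|\phi_1|\ge\Lambda^{-3k_0}$ for $|\zeta|\le1/(2\Lambda)$.

Let $K$ consist of the points of $\Omega$ at distance at least $3\eta_3$ from the corresponding zeros of $h$. Then $|\Omega\setminus K|\le6k_0\eta_3\le\Lambda^{-5}\eta_2$. At a complex point within $2\eta_3$ of $K$ we have $|\zeta|\le1/(2\Lambda)$, and each Blaschke factor has modulus at least $\eta_3/(2\eta_1)\ge\Lambda^{-9}$. Hence $|h|\ge\Lambda^{-12k_0}$ at all such points.

The function $\chi$ is of class $C^R$ and is supported within $\eta_3$ of $K$. It satisfies $|\chi^{(i)}|\le((R+1)/\eta_3)^i$ for $i\le R$. Cauchy's estimates for $1/h$ and Leibniz's rule give
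\[
|g^{(R)}|\le\big(2(R+1)/\eta_3\big)^R\Lambda^{12k_0}.
\]
Since $D\eta_3=\Lambda^2$ and $2\pi(R+1)\le\Lambda$, the error in Lemma~\ref{lem:jack} is at most $2\Lambda^{12k_0-R}\le\Lambda^{-20}$.
\end{proof}

Define the long-horizon Gramian
\[
\mathcal W=\sum_{t=0}^D\mathsf T_t(A)B_{S_0}B_{S_0}^\top\mathsf T_t(A),
\]
and let $Z_1$ be the number of its eigenvalues that are at most $\Lambda^{-2R}$.

\begin{theorem}\label{thm:long}
Under Assumption~\ref{as}, $\E Z_1\le n\Lambda^{-2}$.
\end{theorem}
\begin{proof}
Let $\Pi_0$ be the spectral projector of $\mathcal W$ for these eigenvalues, so that $Z_1=\sum_j\|\Pi_0e_j\|^2$. Fix $j$. Let $A'$ be obtained from $A$ by replacing $A_{jj}$ with an independent copy, and write $A=A'+\xi e_je_j^\top$. The matrix $A'$ has the same law as $A$ and is independent of $A_{jj}$.

Suppose that $j$ is responsive in $\Omega$ \emph{for the matrix $A'$}. Choose a witnessing vector $u$ as a measurable function of $A'$. Let $y(z)$ be the analytic extension of $(zI-A')^{-1}u$, and let $h=y_j$. Lemma~\ref{lem:inv} provides $K_\Omega$, $\chi_\Omega$, $g$ and $\tilde g$. In all other windows put $K_\Omega=\emptyset$ and $\chi_\Omega=0$.

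If $Av=\lambda v$ with $\lambda\in\mathcal D_\Omega$, then
\[
v^\top u=v^\top(\lambda I-A')y(\lambda)=\xi\,v_j\,h(\lambda).
\]
Expanding in eigenvectors of $A$ gives the key identity
\begin{equation}\label{eq:key}
g(A)u=\xi\,\chi_\Omega(A)e_j .
\end{equation}

Let $w$ be a unit vector in the range of $\Pi_0$. By Parseval's identity, the vector of Chebyshev coefficients of $\tilde g$ has norm at most $3\Lambda^{12k_0}$. Since $u$ is a unit vector supported on $S_0$, the Cauchy--Schwarz inequality gives
\[
|w^\top\tilde g(A)u|\le3\Lambda^{12k_0}(w^\top\mathcal Ww)^{1/2}\le\Lambda^{-20}.
\]
Thus $|w^\top g(A)u|\le2\Lambda^{-20}$. Put $\chi=\sum_\Omega\chi_\Omega$. Summing \eqref{eq:key} over at most $\Lambda^{14}$ windows gives $|\xi|\,\|\Pi_0\chi(A)e_j\|\le2\Lambda^{-6}$, and so
\begin{equation}\label{eq:lev}
\|\Pi_0e_j\|^2\le2\|(I-\chi(A))e_j\|^2+8\Lambda^{-4}+\mathbf 1_{|\xi|<\Lambda^{-4}}.
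\end{equation}
The last term has mean at most $2\Lambda^{-3}$.

The sets $K_\Omega$ are disjoint, so $0\le\chi\le1$. If $j$ is unresponsive for $A'$ in $b_j$ windows, then
\[
\int_{-1/2}^{1/2}(1-\chi)^2\le\eta_2b_j+\Lambda^{-5}+2\eta_3\le\eta_2b_j+\Lambda^{-4}.
\]
The function $\chi$ depends only on $A'$. We may therefore condition on $A'$ and apply Lemma~\ref{lem:avg} to $A_{jj}$, which yields
\[
\E\|(I-\chi(A))e_j\|^2\le\Lambda\,(\eta_2\E b_j+\Lambda^{-4}).
\]
Lemma~\ref{lem:resp} gives $\sum_j\eta_2\E b_j\le3n\Lambda^{-4}$. Summing \eqref{eq:lev} over $j$, we obtain $\E Z_1\le11n\Lambda^{-3}\le n\Lambda^{-2}$.
\end{proof}

\textbf{Discussion.} Theorem~\ref{thm:long} allows a horizon of $D$ steps. Over that time an unstable network would amplify its state far beyond the bound we seek. The next stage reduces the horizon to the order of the number of relevant modes per actuator, plus $r$.

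\subsection{Short-horizon bound for greedy selection}
Let $\mathcal U$ be an $A$-invariant subspace of dimension $\nu$, with orthogonal projector $\Pi$. Set
\[
M=28d+65,\quad T=\lceil6M\nu/m\rceil+R,\quad N=(d+1)T,
\]
\[
\kappa=\Lambda^T,\qquad\delta=\kappa^{-M}.
\]

\textbf{Stage 2.} Starting from $S_0$, add $\lfloor m/4\rfloor$ nodes one at a time, each maximizing the increase of
\[
F(S)=\log\det\big(\delta^2I+W_{S,T}|_{\mathcal U}\big).
\]
Call the result $S_1$. Let $H\subset\mathcal U$ be spanned by the eigenvectors of $W_{S_1,N}|_{\mathcal U}$ with eigenvalues at most $\delta^2$.

The following statement is deterministic.

\begin{theorem}\label{thm:short}
For every symmetric $A$ on $\mathcal G$ with $\|A\|\le1/2$, and every invariant subspace $\mathcal U$,
\[
\dim H\le Z_1+2n\Lambda^{-2}.
\]
\end{theorem}
\begin{proof}
\emph{A recurrence at every node.} Since $\|W_{S,T}\|\le2$, the values of $F$ lie in an interval of length $3M\nu\log\kappa$. Put
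\[
\Sigma_S=\delta^2I+W_{S,T}|_{\mathcal U},\quad V_j=\Pi[e_j,Ae_j,\dots,A^{T-1}e_j].
\]
The gain from adding $j$ to $S$ is $\log\det(I+V_j^\top\Sigma_S^{-1}V_j)$, which decreases as $S$ grows. Each greedy step therefore gained at least as much as any node $j\notin S_1$ would gain at the end. Counting this additional step, the final gain of $j$ is at most $12M\nu m^{-1}\log\kappa$. Hence
\[
\det(I+V_j^\top\Sigma_{S_1}^{-1}V_j)\le\kappa^{2T}.
\]

One of the $T$ Cholesky pivots of this matrix is at most $\kappa^2$. The $t$-th pivot is the minimum of the associated quadratic form over vectors whose $t$-th entry is one and whose later entries vanish. So there is a real monic polynomial $p_j$ of degree less than $T$, with coefficient vector of norm at most $\kappa$, such that
\[
|e_j^\top p_j(A)w|\le\kappa\,(w^\top\Sigma_{S_1}w)^{1/2}\qquad(w\in\mathcal U).
\]
For $j\in S_1$ this holds with $p_j=1$, and we make that choice. If $w\in H$, then $A^tw\in\mathcal U$, and the definitions of $H$ and $N$ give
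\begin{equation}\label{eq:rec}
|e_j^\top p_j(A)A^tw|\le2\kappa\delta\|w\|\qquad(0\le t\le dT).
\end{equation}

\emph{A rational residual.} For $w\in H$ define vectors $\varphi(z)$ and $\psi(z)$, both linear in $w$, by
\[
\varphi_j(z)=\frac{e_j^\top p_j(A)G(z)w}{p_j(z)},\qquad\psi(z)=(zI-A)\varphi(z).
\]
Since $p_j=1$ on $S_0$,
\begin{equation}\label{eq:res}
B_{S_0}^\top G(z)w=B_{S_0}^\top G(z)\psi(z).
\end{equation}

Let $q_i$ be the product of the $p_j$ over $i$ and its neighbors. The matrix polynomial $p_j(z)I-p_j(A)$ is divisible by $zI-A$. So $\varphi_j$ differs from $(G(z)w)_j$ by a polynomial divided by $p_j$, and it follows that $q_i\psi_i$ is a polynomial. For large $|z|$ we also have
\[
q_i\psi_i=\sum_j(zI-A)_{ij}\frac{q_i}{p_j}\sum_{t\ge0}\frac{e_j^\top p_j(A)A^tw}{z^{t+1}},
\]
where $j$ ranges over $i$ and its neighbors.

The polynomials $(zI-A)_{ij}q_i/p_j$ have degree at most $dT+1$. Thus $\deg(q_i\psi_i)\le dT$, and only the terms with $t\le dT$ contribute to nonnegative powers of $z$. The coefficients of each $p_j$ have $\ell^1$ norm at most $\kappa^2$. By \eqref{eq:rec}, for $|z|\le1$,
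\begin{equation}\label{eq:num}
\begin{aligned}
|q_i(z)\psi_i(z)|&\le(d+2)\kappa^{2d}(dT+1)\,2\kappa\delta\|w\|\\
&\le\kappa^{2d+2}\delta\|w\|.
\end{aligned}
\end{equation}

\emph{A contour near the spectrum.} Let $\Gamma$ be the curve at distance $\rho$ from $[-1/2,1/2]$. For $\rho$ uniform in $[1/D,2/D]$, a given point lies within $\Lambda^{-26}$ of $\Gamma$ with probability at most $2\Lambda^{-4}$. The $q_i$ have at most $n(d+1)T$ roots in total. We can therefore fix $\rho$ so that at most $n\Lambda^{-3}$ of the $q_i$ have a root that close to $\Gamma$.

For each of these exceptional indices, impose the condition $\psi_i\equiv0$. This amounts to at most $dT+1\le\Lambda$ linear equations on $w$ per index. The solutions form a subspace $H_1\subset H$ of codimension at most $n\Lambda^{-2}$. Every other $q_i$ is monic and has modulus at least $\kappa^{-26(d+1)}$ on $\Gamma$. So \eqref{eq:num} gives, for all $i$, all $z\in\Gamma$ and all $w\in H_1$,
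\[
|\psi_i(z)|\le\theta\|w\|,\qquad\theta=\kappa^{28(d+1)}\delta .
\]

Each form $w\mapsto|\psi_i(z)|^2$ has rank at most two, and $\Gamma$ has length at most $3$. Hence the quadratic form $w\mapsto\int_\Gamma\|\psi(z)\|^2|dz|$ has trace at most $6n\theta^2$ on $H_1$. It is therefore at most $6\Lambda^2\theta^2\|w\|^2$ on a subspace $H_2\subset H_1$ of codimension at most $n\Lambda^{-2}$.

On $\Gamma$ we have $\|G(z)\|\le D$ and $|\operatorname{Im}\arccos z|\le4/D$. Thus $|\mathsf T_t(z)|\le e^4$ for $t\le D$. Multiply \eqref{eq:res} by $\mathsf T_t(z)/(2\pi\mathrm i)$ and integrate over $\Gamma$. For unit $w\in H_2$ this gives $\|B_{S_0}^\top\mathsf T_t(A)w\|\le\Lambda^{24}\theta$. Summing the squares over $t\le D$,
\[
(w^\top\mathcal Ww)^{1/2}\le\Lambda^{36}\theta\le\kappa^{-1}\le\Lambda^{-R}.
\]
The min-max principle gives $\dim H_2\le Z_1$, as required.
\end{proof}

\subsection{Bound on the feedback cost}
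We now return to the unscaled matrix $A$. The selection stages are always run on $A/(2a)$. The last stage uses the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail, with the coordinate vectors as the second set.

\begin{lemma}[\cite{bdm}]\label{lem:bdm}
Let $H\subset\mathbf R^n$ be a subspace of dimension $\ell$, and let $\ell<k\le n$. One can compute weights $0\le s_j\le(1+\sqrt{n/k})^2$, at most $k$ of them nonzero, such that $\sum_js_jw_j^2\ge(1-\sqrt{\ell/k})^2\|w\|^2$ for all $w\in H$.
\end{lemma}

\textbf{Stage 3.} If $0<\dim H\le m/32$, apply Lemma~\ref{lem:bdm} with $k=\lfloor m/4\rfloor$, and let $X$ be the support of the weights. Otherwise let $X=\emptyset$. Output $S=S_1\cup X$.

The output has at most $\lceil m/4\rceil+3\lfloor m/4\rfloor\le m$ nodes. The algorithm is deterministic, and uses a number of exact arithmetic operations and symmetric eigendecompositions that is polynomial in $n$.

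\begin{theorem}\label{thm:main}
For every $d$ there is a constant $C$ with the following property. Let Assumption~\ref{as} hold, and fix $1\le m\le n$. With probability at least $1-n^{-1/47}$, both of the following statements hold.

(a) For every $A$-invariant subspace $\mathcal U$, Stages 1--3 return a set $S$ with $|S|\le m$ and a horizon $N\le C(\dim\mathcal U/m+r)$ such that
\[
W_{S,N}|_{\mathcal U}\succeq L^{-CN}I .
\]

(b) If $\mathcal U$ is spanned by the eigenvectors of $A$ with $|\lambda|>1-\Lambda^{-3}$, then this set satisfies
\begin{equation}\label{eq:main}
J(S)\le\Big(\frac{2an}{\sigma m}\Big)^{C(n_u/m+r)}.
\end{equation}
The failure probability is also at most $\exp(-nL^{-C})$.
\end{theorem}
\begin{proof}
Let $Z_2$ count the eigenvalues of $A$ with $1-\Lambda^{-3}<|\lambda|\le1$, and let $Z=Z_1+Z_2$. Theorem~\ref{thm:long} and Wegner's estimate give $\E Z\le2n\Lambda^{-2}\le m/128$. By Markov's inequality, $\mathbf P(Z>m/64)\le\Lambda^{-1}$.

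Changing $A_{jj}$ changes $Z_2$ by at most two, by interlacing. It changes each Chebyshev matrix in the definition of $\mathcal W$ by a matrix with range in $\operatorname{span}\{A^te_j:t<D\}$. The block row whose Gram matrix is $\mathcal W$ thus changes by rank at most $D$, so $Z_1$ changes by at most $D$. McDiarmid's bounded differences inequality \cite{mcd} gives
\[
\mathbf P(Z>m/64)\le\exp\Big(-\frac{2(m/128)^2}{n(2D)^2}\Big)\le e^{-n\Lambda^{-46}}.
\]
Use the Markov bound if $\Lambda\ge n^{1/47}$ and the last bound otherwise. In both cases the probability is at most $n^{-1/47}$. Since $\Lambda\le L^{O(1)}$, the last bound also gives the second probability estimate. From now on assume $Z\le m/64$. This event does not depend on $\mathcal U$.

(a) Theorem~\ref{thm:short} gives $\dim H\le m/32$. If $H\ne\{0\}$, then $m\ge32$ and $k\ge m/8\ge4\dim H$. Lemma~\ref{lem:bdm} then gives
\[
\|B_X^\top w\|\ge\sqrt{k/(16n)}\,\|w\|\ge\|w\|/\Lambda\qquad(w\in H).
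\]
Write $w\in\mathcal U$ as $w_0+w_1$, with $w_0\in H$ and $w_1\perp H$, and let $\omega^2=w^\top W_{S,N}w$. The Gramian of $A$ dominates that of $A/(2a)$, so the definition of $H$ gives $\omega\ge\delta\|w_1\|$. Also
\[
\omega\ge\|B_X^\top w\|\ge\|w_0\|/\Lambda-\|w_1\| .
\]
Together these give $\|w\|\le3\Lambda\omega/\delta$. Since $\delta=\Lambda^{-MT}$ and $T\le N=O(\nu/m+r)$, part (a) follows.

(b) Here $\nu=n_u+Z_2\le n_u+m/64$, so $N=O(n_u/m+r)$. Given a unit vector $x_0$, apply
\[
u_t=-B_S^\top A^{N-1-t}(W_{S,N}|_{\mathcal U})^{-1}\Pi A^Nx_0\qquad(t<N),
\]
followed by zero input. Then $\Pi x_N=0$. By part (a) and $a\le L$, all inputs and all states up to time $N$ have norm $L^{O(N)}$. After time $N$ the state contracts by a factor of $1-\Lambda^{-3}$ or better at each step, so the remaining cost is at most $\Lambda^3\|x_N\|^2$. The total cost is $L^{O(N)}$, which bounds the optimal cost.
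\end{proof}

\textbf{Discussion.} Suppose that a fixed fraction of all eigenvalues have modulus at least a fixed $\eta>1$. For large $n/m$, the bounds \eqref{eq:sr} and \eqref{eq:main} give, with high probability,
\[
c\,\frac nm\le\min_{|S|\le m}\log J(S)\le C'\,\frac nm\log\frac{2an}{\sigma m}.
\]
The exponent of \cite{sr} is thus correct up to a logarithmic factor on every graph allowed by Assumption~\ref{as}, and Stages 1--3 attain it up to that factor. On expanders the same conclusion holds with $n_u/m$ in place of the factor $n/m$, provided that $n_u/m\ge\log L$ is large and a fixed fraction of the unstable modes is strongly unstable. The level of randomness enters $\log J$ only through $\log(1/\sigma)$. We have not optimized the constants, which are large.

The case of a fixed actuator density deserves a separate statement.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, let $0<\alpha\le1$, and put $E=(2a/(\sigma\alpha))^{C/\alpha}$ for a suitable $C=C(d)$. With probability at least $1-e^{-cn}$, where $c=c(d,a,\sigma,\alpha)>0$, there are a set $S$ of at most $\lceil\alpha n\rceil$ nodes and a horizon $N\le C/\alpha$ such that
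\[
J(S)\le E,\qquad\lambda_{min}(W_{S,N})\ge1/E .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $\mathcal U=\mathbf R^n$ and $m=\lceil\alpha n\rceil$, using $r\le9/\alpha$. The input in the proof of part (b) now gives $x_N=0$ at cost $L^{O(N)}$.
\end{proof}

The horizon has the optimal order, because a nonsingular Gramian requires $N|S|\ge n$.

\section{Examples}
We now test each feature of \eqref{eq:main}. The term $n_u/m$ cannot be dropped: on an expander whose modes are all strongly unstable, $r$ is logarithmic in $n/m$, while \eqref{eq:sr} is exponential. Two of the examples below use a lower bound for clustered eigenvalues. It rests on the polynomial approximation idea used for Gramians in \cite{olshevsky}.

\begin{lemma}\label{lem:cluster}
Suppose that a symmetric matrix $A$ has at least $\ell\ge1$ eigenvalues within $\varepsilon\le1/8$ of a number $\mu\ge7/4$. Then every $S$ with $|S|\le m$ satisfies
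\[
J(S)\ge\tfrac14(2\varepsilon)^{-2(\ell/m-1)}.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil\ell/m\rceil-1$. Since $km<\ell$, the span of the corresponding eigenvectors contains a unit vector $w$ with $B_S^\top A^tw=0$ for $t<k$. A trajectory of finite cost from $x_0=w$ tends to zero, and therefore
\[
1=-\sum_{t\ge0}u_t^\top B_S^\top A^{-t-1}w,
\]
where the inverse is taken on that span. On the disc $|z-\mu|\le1/2$ we have $|z^{-t-1}|\le(4/5)^{t+1}$. Subtracting the first $k$ Taylor terms at $\mu$ gives
\[
\|B_S^\top A^{-t-1}w\|\le\tfrac43(4/5)^{t+1}(2\varepsilon)^k .
\]
By the Cauchy--Schwarz inequality, $\sum_t\|u_t\|^2\ge\frac14(2\varepsilon)^{-2k}$.
\end{proof}

\textbf{Dependence on heterogeneity.} Attach two leaves to each node of a path with $n/3$ nodes, and give all edges weight one. Let the self-weights be uniform on $[2-\sigma/2,2+\sigma/2]$, with $\sigma\le1/4$. If all self-weights were equal to $2$, each pair of leaves would carry an eigenvector with eigenvalue $2$, and no set of fewer than $n/3$ nodes would be stabilizing. So the randomness cannot simply be omitted.

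By Weyl's inequality, $n/3$ eigenvalues remain within $\sigma/2$ of $2$. Lemma~\ref{lem:cluster} gives
\[
J(S)\ge\tfrac14\,\sigma^{-2(n/(3m)-1)}\qquad(|S|\le m).
\]
For $\sigma\le m/n$ and large $n/m$, this matches \eqref{eq:main} up to the constant in the exponent.

\textbf{Dependence on distance.} Take a path made of $m+1$ consecutive blocks of $2\ell+1$ nodes, with edge weights $\sigma\le1/8$. The self-weights are uniform on intervals of length $\sigma$, centered at $2$ for the middle node of each block and at $0$ elsewhere. Then $n_u=m+1$ and $r=O(\ell)$.

Any set $S$ of at most $m$ nodes misses a block. Let $\mu\ge15/8$ be the top eigenvalue of that block, and let $w$ be its unit eigenvector, extended by zero. Away from the middle node, the entries in the block satisfy $|w_i|\le\sigma(|w_{i-1}|+|w_{i+1}|)$. Induction from the ends shows that each is at most $2\sigma$ times its inner neighbor in modulus. So $f=(A-\mu I)w$ has norm at most $(2\sigma)^\ell$.

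Since $B_S^\top w=0$, a trajectory of finite cost from $w$ satisfies $1=-\sum_t\mu^{-t-1}f^\top x_t$. Hence
\[
J(S)\ge(2\sigma)^{-2\ell}.
\]
The term $r$ is therefore needed even when $n_u/m\le2$. For $\sigma\le m/n$ this bound again matches \eqref{eq:main} up to the constant in the exponent.

\textbf{The logarithmic factor.} Finally, we show that the base in \eqref{eq:main} must grow with $n/m$ even when $d$, $a$ and $\sigma$ are fixed. For a suitable fixed degree and infinitely many $p$, there is a regular graph on $p$ nodes whose scaled adjacency matrix $X$ has top eigenvalue $2$ and all other eigenvalues in $[-1/4,1/4]$ \cite{hlw}. Take $pm$ copies, and join one node from each along a path with weights $1/16$. Let the self-weights $\xi_i$ be uniform on $[-1/8,1/8]$. Then $n=p^2m$, $n_u=pm$ and $r=O(p)$, so \eqref{eq:main} gives $\log J=O(p\log p)$.

Let $\lambda\ge15/8$ be the top eigenvalue of $X+\operatorname{diag}(\xi)$ on one copy. It is simple; let $v$ be its unit eigenvector. Comparing entries with those of $X+I/8$ gives, for every $t$,
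\[
|v_i|\le\lambda^{-t}\|(X+I/8)^te_i\|\le(17/15)^tp^{-1/2}+5^{-t}.
\]
Taking $t=\lceil\frac14\log_5p\rceil$ yields $|v_i|\le3p^{-1/4}$. Since $\partial\lambda/\partial\xi_i=v_i^2$, the Poincar\'e inequality on the cube gives
\[
\operatorname{Var}\lambda\le\E\sum_iv_i^4\le9p^{-1/2}.
\]

Let $\mu=\E\lambda$. By the Chebyshev and Markov inequalities, with probability at least $1-18p^{-1/4}$, at least half of the copies satisfy $|\lambda-\mu|\le p^{-1/8}$. On the span of their vectors $v$, the joining path has norm at most $\frac38p^{-1/4}$, so $\|(A-\mu I)w\|\le2p^{-1/8}\|w\|$. Thus $A$ has at least $pm/2$ eigenvalues within $2p^{-1/8}$ of $\mu$. Lemma~\ref{lem:cluster} and Theorem~\ref{thm:main} now show that, with probability tending to one as $p\to\infty$,
\[
\min_{|S|\le m}\log J(S)=\Theta(p\log p)=\Theta\Big(\frac{n_u}m\log\frac nm\Big).
\]

\section{Conclusions}
For connected undirected networks of bounded degree with random self-weights, as in Assumption~\ref{as}, we have bounded the best achievable feedback cost in terms of the number of unstable modes per actuator and a covering radius. The bound is constructive and has the correct worst-case order in the exponent. It shows that any positive density of actuators gives a cost independent of network size.

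Three questions remain open. Our proof uses symmetry, notably in spectral averaging, and does not cover general directed networks. It does not cover models such as random Laplacians, in which only the links are random. Finally, when $n_u$ is proportional to $n$ and $\sigma$ is fixed, we do not know whether the factor $\log(n/m)$ between the logarithms of \eqref{eq:sr} and \eqref{eq:main} can be removed.

\begin{thebibliography}{99}
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.
\bibitem{cowan} N. Cowan, E. Chastain, D. Vilhena, J. Freudenberg, and C. Bergstrom, ``Nodal dynamics, not degree distributions, determine the structural controllability of complex networks,'' \emph{PLOS ONE}, vol.~7, e38398, 2012.
\bibitem{jaming} P. Jaming and A. Mayeli, ``Dynamical phase retrieval for Schr\"odinger evolution on finite graphs,'' arXiv:2607.26705, 2026.
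\bibitem{pzb} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~40--52, 2014.
\bibitem{yan} G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and A.-L. Barab\'asi, ``Spectrum of controlling and observing complex networks,'' \emph{Nature Physics}, vol.~11, pp.~779--786, 2015.
\bibitem{olshevsky} A. Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' \emph{Systems \& Control Letters}, vol.~96, pp.~45--50, 2016.
\bibitem{duan} C. Duan, T. Nishikawa, and A. E. Motter, ``Prevalence and scalable control of localized networks,'' \emph{Proc. Natl. Acad. Sci.}, vol.~119, 2022.
\bibitem{ballotta} L. Ballotta, G. Joseph, et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{sr} T. Summers and J. Ruths, ``Performance bounds for optimal feedback control in networks,'' arXiv:1707.04528, 2017.
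\bibitem{munch} F. M\"unch, C. Seifert, P. Stollmann, and M. Tautenhahn, ``On controllability, observability and stabilizability of the heat equation on discrete graphs,'' arXiv:2601.20594, 2026.
\bibitem{st} D. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, pp.~385--463, 2004.
\bibitem{simon} B. Simon, ``Cyclic vectors in the Anderson model,'' \emph{Rev. Math. Phys.}, vol.~6, pp.~1183--1185, 1994.
\bibitem{jl} V. Jak\v si\'c and Y. Last, ``Spectral structure of Anderson type Hamiltonians,'' \emph{Invent. Math.}, vol.~141, pp.~561--577, 2000.
\bibitem{scl} T. Summers, F. Cortesi, and J. Lygeros, ``On submodularity and controllability in complex dynamical networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, no.~1, 2016.
\bibitem{tzoumas} V. Tzoumas, M. A. Rahimian, G. Pappas, and A. Jadbabaie, ``Minimal actuator placement with bounds on control effort,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, no.~1, 2016.
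\bibitem{gonzalez} T. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoret. Comput. Sci.}, vol.~38, pp.~293--306, 1985.
\bibitem{sw} B. Simon and T. Wolff, ``Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians,'' \emph{Comm. Pure Appl. Math.}, vol.~39, pp.~75--90, 1986.
\bibitem{wegner} F. Wegner, ``Bounds on the density of states in disordered systems,'' \emph{Z. Phys. B}, vol.~44, pp.~9--15, 1981.
\bibitem{cheney} E. W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{am} M. Aizenman and S. Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Comm. Math. Phys.}, vol.~157, pp.~245--278, 1993.
\bibitem{bdm} C. Boutsidis, P. Drineas, and M. Magdon-Ismail, ``Near-optimal column-based matrix reconstruction,'' \emph{SIAM J. Comput.}, vol.~43, pp.~687--717, 2014.
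\bibitem{mcd} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.
\bibitem{hlw} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, pp.~439--561, 2006.
\end{thebibliography}

\end{document}
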